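# Generalized Smooth Stochastic Variational Inequalities: How Many Samples Memoryless Clipping Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Vankov, Nedić and Sankar proved that clipped projection and Korpelevich methods converge almost surely for stochastic variational inequalities with $\alpha$-symmetric, $p$-quasi sharp operators and bounded noise variance. Their methods take two samples per iteration. We determine how far this approach extends when the variance may grow like $\sigma_0^2+\sigma_1^2\|F\|^{2\theta}$, with $0\le\theta\le1$.

In dimension at least two, we consider every method that moves along a fixed continuous function of $n$ fresh samples, provided that the function is symmetric or takes values in the span of the samples. For stepsizes of order $k^{-q}$, $1/2<q\le1$, some such method converges almost surely on the whole problem class if and only if
$$2q(n-1)(1-\theta)\ge\alpha .$$
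Both original methods attain this threshold for $n=2$. The lower bound rests on a structure theorem: up to symmetrization, a convergent rule must weight each sample by a scalar function of the other samples.

For $\theta=1$, no fixed $n$ suffices, even for strongly monotone operators. For unbiased rules that leave small samples unclipped, the critical batch size at iteration $k$ is then asymptotically $\ln k/\ln(1+\sigma_1^{-2})$. The lower bounds do not cover methods with memory.

## 1 Introduction

We study the stochastic variational inequality (SVI) problem of finding $u^*\in U$ with
$$\langle F(u^*),u-u^*\rangle\ge0\qquad\text{for all }u\in U,$$
where $U\subseteq\mathbb R^m$ is closed and convex, and $F(u)=\mathbb E[\Phi(u,\xi)]$ is available only through samples.

Generalized smoothness (Zhang et al., 2020; Chen et al., 2023) allows $F$ to grow faster than linearly, which can make unclipped steps unstable. Clipping a sample by its own norm introduces a bias. Vankov et al. (2025) avoid both difficulties by computing the clipping factor from one sample and the direction from another. For quasi sharp operators and bounded variance, they obtain almost sure (*a.s.*) convergence under the usual Robbins–Monro stepsize conditions. Their clipping rule is fixed, has no memory, and uses no problem constants.

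This raises three questions. Can another rule of this kind do without the second sample? Is an independent sample the only way to remove the bias? How much can the bounded variance assumption be relaxed?

The last question arises naturally for superlinear operators. Suppose that $F$ is a polynomial map of degree $d\ge2$ with $\|F(u)\|\asymp\|u\|^d$ at infinity, and that its coefficients up to degree $j$ are noisy. Then $F$ is $\alpha$-symmetric with $\alpha=1-1/d$, and the variance can grow like $\|F\|^{2\theta}$ with $\theta=j/d$.

### 1.1 Related work

**Bias of Clipping.** Koloskova et al. (2023) use two-point noise to show that standard clipping at a fixed level has an unavoidable bias. Making the stepsize independent of the current sample is a known remedy for such biases (Li and Orabona, 2019). Gaash et al. (2025) analyze two-sample clipping for convex minimization with light-tailed noise. These works study particular rules, whereas our structure theorem concerns all continuous rules and all batch sizes.

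**Clipping under Growing Variance.** Faw et al. (2023) show that clipped, normalized and sign methods can fail when the multiplicative noise constant exceeds one. Nekrasova et al. (2026) extend the clipping example to varying stepsizes. Crawshaw and Liu (2025) prove nonconvex complexity lower bounds for stepsizes that depend on a single current sample. In the other direction, Lobanov and Koloskova (2026) show that a constant batch size suffices for minimization under the strong growth condition, where $\sigma_0=0$. Our lower bounds allow arbitrarily small positive noise constants and are matched by upper bounds.

**Weaker Assumptions for SVIs.** Alacaoglu and Kim (2026) remove the bounded variance assumption for Lipschitz operators. For generalized smooth operators, Greenberg and Loizou (2026) treat exact oracles, and Chu et al. (2026) treat finite sums by variance reduction.

**Ideas Used in the Proofs.** Our structure theorem is a vector analogue of the description by Hoeffding (1977) of unbiased estimators of zero under moment constraints. Instability caused by rare large steps and superlinear growth is familiar from Euler schemes (Hutzenthaler et al., 2011). Our convergence proofs start from the conditioning argument of Vankov et al. (2025).

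**Contributions.** Let $m\ge2$. A *rule* is a continuous map from $n$ samples to an update direction. It is *admissible* if it is symmetric or takes values in the span of the samples.

- We show that every rule that converges a.s. on a simple family of constrained quadratic problems has a leave-one-out form after symmetrization (Theorem 3.1). No bounded rule converges on that family, for any $n$.
- We determine the least $n$ for which an admissible rule converges a.s. on the whole class, including the boundary cases (Corollary 4.4 and Table 1).
- We find the exact range of $\theta$ for both methods of Vankov et al. (2025). For $\alpha=1$, their a.s. convergence theorems, which allow all Robbins–Monro stepsizes, fail for every $\theta>0$.
- For $\theta=1$ and stepsizes of order $k^{-q}$, no admissible rule converges on all strongly monotone problems in the class. For admissible unbiased rules that leave small samples unclipped, we find the critical logarithmic batch growth (Section 5).

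| Stepsizes | Least $n$ for $\theta<1$ | Least $n$ for $\theta=1$ | Exact range for the two original methods |
|---|---|---|---|
| Order $k^{-q}$, $\frac12<q\le1$ | $1+\left\lceil\frac{\alpha}{2q(1-\theta)}\right\rceil$ | none | $\theta\le1-\frac{\alpha}{2q}$ |
| All Robbins–Monro sequences | $1+\left\lceil\frac{\alpha}{1-\theta}\right\rceil$ | none | $\theta\le1-\alpha$ |

*Table 1: Samples per iteration that a fixed admissible rule needs for a.s. convergence on the whole class. Vankov et al. (2025) prove that $n=2$ suffices for $\theta=0$.*

These are lower bounds for a class of methods. They do not cover methods that use past samples, stepsizes that depend on the position of the iterate, or biased rules that change with $k$.

Section 2 gives the assumptions and methods. Section 3 describes convergent rules, Section 4 treats a fixed number of samples, and Section 5 treats $\theta=1$. Section 6 concludes, and the proofs are in the appendices.

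## 2 Preliminaries

The first three assumptions are those of Vankov et al. (2025).

**Assumption 2.1.** The set $U$ is nonempty, closed and convex, and the solution set $U^*$ is nonempty and closed.

**Assumption 2.2** ($\alpha$-symmetry). For all $u,v\in U$,
$$\|F(u)-F(v)\|\le\Big(L_0+L_1\max_{z\in[u,v]}\|F(z)\|^\alpha\Big)\|u-v\|.$$

**Assumption 2.3** ($p$-quasi sharpness). For all $u\in U$ and $u^*\in U^*$,
$$\langle F(u),u-u^*\rangle\ge\mu\operatorname{dist}^p(u,U^*).$$

**Assumption 2.4.** The map $\Phi$ is measurable, each call uses an independent copy of $\xi$, and for all $u\in U$,
$$\mathbb E[\Phi(u,\xi)]=F(u),\qquad \mathbb E\|\Phi(u,\xi)-F(u)\|^2\le\sigma_0^2+\sigma_1^2\|F(u)\|^{2\theta}.$$

The case $\theta=0$ is bounded variance (with $0^0=1$), and $\theta=1$ is known as affine variance.

Fix $m\ge2$, $\alpha\in(0,1]$, $\theta\in[0,1]$, and arbitrary constants $\sigma_0,\sigma_1,L_1>0$ and $L_0>\mu>0$. Let $\mathcal P$ be the class of problems that satisfy these assumptions for some $p>0$. A method *solves* a problem if, from every $u_0\in U$, its iterates converge a.s. to a point of $U^*$. It solves $\mathcal P$ if it solves every problem in $\mathcal P$.

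Stepsizes are always deterministic, positive, and satisfy the Robbins–Monro conditions
$$\sum_k\beta_k=\infty,\qquad\sum_k\beta_k^2<\infty.\tag{1}$$
They are *of order $k^{-q}$* if $q\in(1/2,1]$ and $\beta_k(k+1)^q$ is bounded above and away from zero.

An *$n$-sample rule* is a continuous map $\Psi:(\mathbb R^m)^n\to\mathbb R^m$. It may depend on all the constants that define $\mathcal P$. It generates the method
$$u_{k+1}=P_U\big(u_k-\beta_k\Psi(X_k^1,\dots,X_k^n)\big),\qquad X_k^i=\Phi(u_k,\xi_k^i).\tag{2}$$
For a sequence of rules, $\Psi_k$ replaces $\Psi$ at iteration $k$. Let $\bar\Psi$ denote the average of $\Psi$ over all permutations of its arguments.

**Definition 2.5.** A rule $\Psi$ is

- *admissible* if $\Psi=\bar\Psi$, or if $\Psi(x_1,\dots,x_n)\in\operatorname{span}\{x_1,\dots,x_n\}$ for all arguments;
- *unbiased* if $\mathbb E[\Psi(X^1,\dots,X^n)]$ is a scalar multiple of $\mathbb E[X^1]$ whenever the $X^i$ are i.i.d. with finite support;
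- *proper* if it is admissible and unbiased, and $\bar\Psi$ equals the sample mean on some neighborhood of the origin.

Our upper bounds use two methods with $n\ge2$. Both draw $n-1$ samples at $u_k$, draw one more at a point $y_k$, and set
$$w_k=\frac1{\max\{1,\|X_k^1\|,\dots,\|X_k^{n-1}\|\}},\qquad u_{k+1}=P_U\big(u_k-\beta_kw_k\Phi(y_k,\xi_k^n)\big).\tag{3}$$

*Clipped projection method:* $y_k=u_k$.

*Clipped Korpelevich method:* $y_k=P_U(u_k-\beta_kw_kX_k^1)$.

In both cases $\|y_k-u_k\|\le\beta_k$. For $n=2$ these are the methods of Vankov et al. (2025). The clipped projection method is generated by a proper rule.

Throughout, we write
$$\nu=(n-1)(1-\theta).$$
The $\sigma$-algebra $\mathcal F_k$ is generated by the samples drawn before iteration $k$. Positive constants $c,C$ may change from line to line. They may depend on the problem, the method and the stepsize sequence, but not on $k$ or on the starting point.

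## 3 Structure of Convergent Rules

Let $X$ be a finitely supported random vector with mean $\bar x$ and $\mathbb E\|X\|^2\le\sigma_0^2$. The associated *test problem* is
$$U=\{u:\langle\bar x,u\rangle=0\},\qquad\Phi(u,X)=\mu u+X.\tag{4}$$
Its operator is the gradient of a strongly convex quadratic. The problem belongs to $\mathcal P$, with $p=2$ and $U^*=\{0\}$.

**Theorem 3.1.** *If method (2) solves all test problems for some stepsizes satisfying (1), then $\Psi$ is unbiased. Moreover, a rule is unbiased if and only if there is a symmetric function $w:(\mathbb R^m)^{n-1}\to\mathbb R$ such that*
$$\bar\Psi(x_1,\dots,x_n)=\frac1n\sum_{i=1}^nw(x_1,\dots,x_{i-1},x_{i+1},\dots,x_n)\,x_i.\tag{5}$$

Thus the device of Vankov et al. (2025), a scalar weight computed from independent samples, is forced up to symmetrization. For $n=1$, only multiples of the identity remain. Identity (5) holds for samples of every size, however small $\sigma_0$ is. It also shows that every admissible unbiased rule takes values in the span of its arguments.

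The next lemma shows that a convergent rule must sometimes pass a large sample essentially unclipped.

**Lemma 3.2.**

*(a) Suppose that method (2) solves all test problems. Then there is $c>0$ with the following property. For every unit vector $e$ and every $t\ge1$, some $x\in\{-e,te\}^n$ with at least one entry $te$ satisfies $\|\Psi(x)\|\ge ct$.*

*(b) If $\Psi$ is proper, then for every $z\in\mathbb R^m$, some arrangement $x$ of $(z,0,\dots,0)$ satisfies $\|\Psi(x)\|\ge\|z\|/n$.*

Both results are proved in Appendix B.

## 4 Clipping with a Fixed Number of Samples

### 4.1 Lower bound

Let $U$ be a coordinate plane in $\mathbb R^m$, so that the problem is unconstrained when $m=2$. Let $J$ be the rotation of $U$ by a right angle. For $\omega>0$, $\chi\in\{0,1\}$ and $a>0$, define
$$F(u)=\mu u+a\|u\|^\omega(\chi u+Ju).\tag{6}$$
Put $g=\|F(u)\|$ and $e(u)=F(u)/g$, and let $e(0)$ be any unit vector in $U$. Set
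$$\pi(u)=\tfrac1{16}\min\{1,\sigma_0^2,\sigma_1^2\}\,(1+g)^{-2(1-\theta)}.$$
With $Z$ standard normal, the oracle is
$$\Phi(u,\xi)=T\,e(u),\qquad T=\begin{cases}-1,\ 0,\ 2g,\ \text{or } 2g+1&\text{with probability }\pi(u)\text{ each},\\ g+\sigma_0Z&\text{with probability }1/4,\\ g&\text{otherwise.}\end{cases}\tag{7}$$
The last case has probability at least $1/2$. If $\omega/(1+\omega)\le\alpha$ and $a$ is small, this problem lies in $\mathcal P$ (Lemma C.1).

We say that a method *escapes* on a problem if $\mathbb P(\|u_k\|\to\infty)$ tends to one as $\|u_0\|\to\infty$.

**Theorem 4.1.** *Let the stepsizes be of order $k^{-q}$, and let $2q(n-1)(1-\theta)<\alpha$. There is a single problem in $\mathcal P$, with $p=2$, on which all of the following methods escape:*

*(a) method (2) with any admissible $n$-sample rule that solves the test problems;*

*(b) method (2) with any sequence of proper $n$-sample rules;*

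*(c) the clipped Korpelevich method, if $n\ge2$.*

*In case (a), $\|u_k\|\to\infty$ with positive probability from every starting point.*

Part (b) includes independent-sample clipping with any positive deterministic clipping levels.

The threshold has a simple explanation. At a point where $\|F\|=g$, the samples of Lemma 3.2 appear with probability at least of order $g^{-2\nu}$. They therefore appear by a time of order $g^{2\nu}$, and they cause a step of length at least of order $g^{1-2q\nu}$. This exceeds the distance to the solution, which can be as small as about $g^{1-\alpha}$. Until then, every step is nearly tangent to a circle around the solution, so no choice of step length brings the iterate much closer. The proof is in Appendix C.

### 4.2 Almost sure convergence

Put $G_k=1+\|F(u_k)\|$. The next lemma reduces convergence to a summability condition. It allows the number of samples to vary.

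**Lemma 4.2.** *Apply either method (3), with $n_k\ge2$ samples at iteration $k$, to a problem in $\mathcal P$. Assume (1), $\sum_k\beta_k/\sqrt{n_k}=\infty$, and*
$$\sum_k\beta_k^2w_k^2G_k^2<\infty\quad a.s.\tag{8}$$
*Then $u_k$ and $y_k$ converge a.s. to the same point of $U^*$.*

**Theorem 4.3.** *Both methods (3), with $n$ samples per iteration, solve $\mathcal P$ in each of the following cases:*

*(a) the stepsizes satisfy (1), and $(n-1)(1-\theta)\ge\alpha$;*

*(b) the stepsizes are of order $k^{-q}$, and $2q(n-1)(1-\theta)\ge\alpha$.*

In case (b), the second moment of a step can grow faster than $\|u_k\|^2$, so the usual supermartingale argument does not apply. We instead suppress the dangerous clipping failures by a change of transition kernel. This shows that, from every state, the iterates stay bounded with probability at least a fixed constant. A zero–one law then gives probability one. The proofs are in Appendix D.

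**Corollary 4.4.**

*(a) For stepsizes of order $k^{-q}$, some admissible $n$-sample rule solves $\mathcal P$ if and only if $2q(n-1)(1-\theta)\ge\alpha$.*

*(b) Some admissible $n$-sample rule solves $\mathcal P$ for all stepsizes satisfying (1) if and only if $(n-1)(1-\theta)\ge\alpha$.*

*For $n\ge2$, the same two conditions characterize when each method (3) solves $\mathcal P$.*

*Proof.* Sufficiency is Theorem 4.3. A rule that solves $\mathcal P$ solves the test problems, so Theorem 4.1 gives necessity in (a). If $\nu<\alpha$, then $2q\nu<\alpha$ for some $q\in(1/2,1]$, which gives necessity in (b). For the Korpelevich method, use Theorem 4.1(c). ∎

## 5 Clipping under Affine Variance

For $\theta=1$, Corollary 4.4 excludes every fixed $n$. In this case the obstruction persists under strong monotonicity.

**Theorem 5.1.** *Let $\theta=1$, and let the stepsizes be of order $k^{-q}$. For every $n$ and every admissible $n$-sample rule, there is a problem in $\mathcal P$ with a $\mu$-strongly monotone operator that method (2) does not solve.*

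A logarithmically growing batch restores convergence, and the constant can be identified.

**Theorem 5.2.** *Let $\theta=1$, and let the stepsizes be of order $k^{-q}$. Suppose that iteration $k$ uses a deterministic number $n_k\ge2$ of samples, where $n_k/\ln k\to B\in[0,\infty)$. Set*
$$B^*=\frac1{\ln(1+\sigma_1^{-2})}.$$

*(a) If $B>B^*$, then both methods (3) solve $\mathcal P$.*

*(b) If $B<B^*$, then there is a problem in $\mathcal P$ on which every sequence of proper $n_k$-sample rules escapes.*

Theorems 5.1 and 5.2(b) are proved in Appendix C, and Theorem 5.2(a) in Appendix D.

## 6 Conclusion

Among fixed admissible rules, two-sample clipping uses the fewest samples possible under bounded variance. No other admissible two-sample rule tolerates a larger variance exponent $\theta$. Larger exponents require more samples, as listed in Table 1, and affine variance cannot be handled with any fixed number.

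Several questions remain open. The operator in Theorem 4.1 is not monotone, so for $\theta<1$ monotone problems may need fewer samples. We have not settled the case $B=B^*$, nor rules with a random number of samples. We have also not studied convergence rates near the threshold.

## A Technical Lemmas

**Lemma A.1** (Chen et al., 2023, Proposition 1). *Under Assumption 2.2, there are constants $K_0,K_1,K_2$ such that, for $u,y\in U$ and $d=\|y-u\|$,*
$$\|F(y)-F(u)\|\le\begin{cases}d\,\big(K_0+K_1\|F(u)\|^\alpha+K_2d^{\alpha/(1-\alpha)}\big),&\alpha<1,\\ d\,\big(L_0+L_1\|F(u)\|\big)e^{L_1d},&\alpha=1.\end{cases}$$

We use two consequences. First, $1+\|F(y_k)\|\le CG_k$ in (3), because $\|y_k-u_k\|\le\sup_j\beta_j$. Second, fix $u^*\in U^*$. For $R\ge1$ and $\|u-u^*\|\le R$,
$$1+\|F(u)\|\le M(R):=\begin{cases}CR^{1/(1-\alpha)},&\alpha<1,\\ e^{CR},&\alpha=1.\end{cases}\tag{9}$$
We take $C\ge1$ here, so that $M(R)\ge R$. In both cases $M(R)^{1-\alpha}\le CR$.

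**Lemma A.2** (Robbins and Siegmund, 1971). *Let $v_k,a_k,b_k,z_k$ be nonnegative and adapted to a filtration $(\mathcal H_k)$, with*
$$\mathbb E[v_{k+1}\mid\mathcal H_k]\le(1+a_k)v_k-z_k+b_k.$$
*If $\sum_k(a_k+b_k)<\infty$ a.s., then a.s. $v_k$ has a finite limit and $\sum_kz_k<\infty$.*

**Lemma A.3** (Lévy; see Hall and Heyde, 1980).

*(a) If $E\in\sigma(\bigcup_k\mathcal F_k)$, then $\mathbb P(E\mid\mathcal F_k)\to\mathbf 1_E$ a.s.*

*(b) If the $z_k$ are nonnegative, uniformly bounded and $\mathcal F_{k+1}$-measurable, then a.s. the series $\sum_kz_k$ and $\sum_k\mathbb E[z_k\mid\mathcal F_k]$ converge or diverge together.*

All methods in this paper are time-inhomogeneous Markov chains. We prove divergence with the following criterion.

**Lemma A.4.** *Let $\tau,\varepsilon>0$ and $A=2^{1/\tau}$. Suppose that the following holds whenever $R=\|u\|$ is large enough and $k\le R^\tau$. With probability at least $1-R^{-\varepsilon}$, the chain started from $u$ at time $k$ reaches norm at least $AR$ within $R^\tau$ steps, without first falling below norm $\sqrt R$.*

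*Then, from every such pair $(k,u)$, the norm tends to infinity with probability at least $1-R^{-\varepsilon}/(1-A^{-\varepsilon})$.*

*Proof.* A successful stage ends at a time $k'\le2R^\tau=(AR)^\tau\le\|u_{k'}\|^\tau$, so the hypothesis applies again. After $i$ successful stages the norm is at least $A^iR$. The next stage then fails with conditional probability at most $(A^iR)^{-\varepsilon}$. Sum these bounds over $i\ge0$. If no stage fails, the norm stays at least $\sqrt{A^iR}$ after the $i$th stage. ∎

## B Analysis of Convergent Rules

### B.1 Proof of Theorem 3.1

*Step 1: distributions with small second moment.* Consider a test problem (4). Let $\Pi$ be the orthogonal projection onto the subspace $U$. Let $\mathbf X_k$ be the $n$ independent copies of $X$ used at iteration $k$, and let $h=\mathbb E[\Psi(\mathbf X_k)]$.

By assumption, $u_k\to0$ a.s. Since $\Psi$ is continuous and $X$ has finite support,
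$$u_{k+1}-u_k=-\beta_k\big(\Pi h+o(1)\big)-\beta_k\Pi\big(\Psi(\mathbf X_k)-h\big)\quad a.s.$$
The vectors $\Psi(\mathbf X_k)-h$ are independent, bounded and centered. By (1), the series of the last terms converges a.s. The series of the left sides also converges. Since $\sum_k\beta_k=\infty$, it follows that $\Pi h=0$. Thus, for finitely supported $X$,
$$\mathbb E\|X\|^2\le\sigma_0^2\quad\Longrightarrow\quad\mathbb E[\Psi(X^1,\dots,X^n)]\in\mathbb R\cdot\mathbb E[X].\tag{10}$$

*Step 2: (10) implies (5).* Let $S\subset\mathbb R^m$ be a finite set that contains $0$ and the standard basis vectors. In variables $\lambda=(\lambda_z)_{z\in S}$, define
$$H(\lambda)=\sum_{z_1,\dots,z_n\in S}\lambda_{z_1}\cdots\lambda_{z_n}\bar\Psi(z_1,\dots,z_n),\qquad\ell(\lambda)=\sum_{z\in S}\lambda_zz.$$
For a probability vector $\lambda$, these are the two expectations on the right side of (10).

The positive probability vectors with $\sum_z\lambda_z\|z\|^2<\sigma_0^2$ form a relatively open subset of the simplex. This subset is nonempty because $0\in S$. On it, the homogeneous polynomials $\ell_iH_j-\ell_jH_i$ vanish. They therefore vanish on an open cone, and hence identically.

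The linear forms $\ell_1$ and $\ell_2$ are linearly independent, because $S$ contains the first two basis vectors. From $\ell_1H_2=\ell_2H_1$ we conclude that $\ell_1$ divides $H_1$. Write $H_1=W\ell_1$, where $W$ is homogeneous of degree $n-1$. The identities $\ell_1H_j=\ell_jH_1$ then give $H=W\ell$.

There is a unique symmetric function $w_S$ on $S^{n-1}$ with
$$W(\lambda)=\sum_{z_1,\dots,z_{n-1}\in S}\lambda_{z_1}\cdots\lambda_{z_{n-1}}w_S(z_1,\dots,z_{n-1}).$$
Comparing the symmetric coefficients in $H=W\ell$ gives (5) on $S^n$. If $S\subset S'$, setting the additional variables to zero shows that $w_{S'}$ extends $w_S$. These functions therefore define a single $w$ for which (5) holds everywhere.

*Step 3.* By independence, (5) gives $\mathbb E[\Psi]=\mathbb E[\bar\Psi]=\mathbb E[w]\,\mathbb E[X]$, so $\Psi$ is unbiased. Conversely, an unbiased rule satisfies (10), and hence (5). ∎

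### B.2 Proof of Lemma 3.2

(a) Suppose that $\Psi(z,\dots,z)=0$ for some $z\ne0$. On the test problem with $X=0$, the method started at $z/\mu$ would never move. This is impossible, so by continuity
$$c_0:=\min_{\|z\|=1}\|\Psi(z,\dots,z)\|>0.$$

Let $X=te$ with probability $1/(t+1)$, and $X=-e$ otherwise. Then $\mathbb E[X]=0$, and Theorem 3.1 gives $\mathbb E[\Psi]=0$. The tuple $(-e,\dots,-e)$ contributes a vector of norm at least $2^{-n}c_0$ to this expectation. The other tuples have total probability at most $n/t$ and must cancel that contribution. One of them therefore satisfies $\|\Psi(x)\|\ge2^{-n}c_0t/n$.

(b) By (5), $\bar\Psi(z,0,\dots,0)=w(0,\dots,0)\,z/n$ for all $z$. Taking $z$ small gives $w(0,\dots,0)=1$. Since $\bar\Psi$ is an average over arrangements, some arrangement has the stated norm. ∎

## C Lower Bound Analysis

**Lemma C.1.** *If $\alpha':=\omega/(1+\omega)\le\alpha$ and $a$ is small enough, then problem (6)–(7) belongs to $\mathcal P$, with $p=2$ and $U^*=\{0\}$. If $\chi=1$ and $\omega\le1$, then $F$ is $\mu$-strongly monotone.*

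*Proof.* We have $\langle F(u),u\rangle\ge\mu\|u\|^2$ and $F(U)\subseteq U$. This gives $U^*=\{0\}$ and Assumption 2.3.

The operator is continuously differentiable on the plane. With $r=\|u\|>0$ and $\hat u=u/r$,
$$DF(u)=\mu I+ar^\omega(\chi I+J)(I+\omega\hat u\hat u^\top).$$
Since $\|F(u)\|\ge ar^{1+\omega}$,
$$\|DF(u)\|\le\mu+2(1+\omega)a^{1-\alpha'}\|F(u)\|^{\alpha'}\le\mu+2(1+\omega)a^{1-\alpha'}\big(1+\|F(u)\|^\alpha\big).$$
Choose $a$ so that $2(1+\omega)a^{1-\alpha'}\le\min\{L_0-\mu,L_1\}$. Integration along segments gives Assumption 2.2.

The variable $T$ has mean $g$. Since $(1+g)^{2\theta}\le2(1+g^{2\theta})$, its variance is at most
$$4\pi(u)(1+g)^2+\sigma_0^2/4\le\sigma_0^2+\sigma_1^2g^{2\theta}.$$

Finally, for $\chi=1$ and $\omega\le1$,
$$\langle(DF(u)-\mu I)v,v\rangle=ar^\omega\big(\|v\|^2+\omega\langle\hat u,v\rangle^2+\omega\langle\hat u,v\rangle\langle J\hat u,v\rangle\big)\ge0.\qquad∎$$

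From now on, $a$ is chosen as in Lemma C.1.

**Lemma C.2.** *Let $\chi=0$ in (6). Consider a Markov chain in $U$ of the form*
$$u_{k+1}=u_k-s_ke(y_k),\qquad s_k\in\mathbb R,\qquad\|y_k-u_k\|\le\beta_k.$$
*Let $q'>1/2$, $\eta\in[0,1)$ and $\kappa\ge0$ satisfy $q'\kappa<(1-\eta)\omega$. Suppose that, whenever $\|u_k\|$ exceeds a fixed constant,*
$$\mathbb P\Big(|s_k|\ge c(k+1)^{-q'}\|u_k\|^{1+\omega}\ \Big|\ \mathcal F_k\Big)\ge c(k+1)^{-\eta}\|u_k\|^{-\kappa}.\tag{11}$$
*Then the hypothesis of Lemma A.4 holds for some $\tau$ and $\varepsilon$.*

*Proof.* Choose $\tau$ with $\kappa/(1-\eta)<\tau<\omega/q'$. Then $\tau<2\omega$. Start with norm $R$ at a time $k\le R^\tau$. Run the chain for $\lfloor R^\tau\rfloor$ steps, stopping when the norm reaches $AR$. Every step $j$ of this stage has $j+1\le2R^\tau$.

*The norm stays at least $R/2$.* For $y\ne0$,
$$|\langle e(y),y\rangle|=\frac{\mu\|y\|^2}{\|F(y)\|}\le\frac\mu a\|y\|^{1-\omega}.$$
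Hence, for large $R$, as long as $R/2\le\|u_j\|<AR$, we have $|\langle e(y_j),u_j\rangle|\le CR^{1-\omega}+\beta_j$. Minimizing over all real values of $s_j$ gives
$$\|u_{j+1}\|^2\ge\|u_j\|^2-\langle e(y_j),u_j\rangle^2\ge\|u_j\|^2-CR^{2-2\omega}-2\beta_j^2.$$
The total loss during the stage is at most $CR^{2+\tau-2\omega}+2\sum_j\beta_j^2=o(R^2)$. For large $R$, the claim follows by induction on $j$.

*A long step is likely.* During the stage, the event in (11) implies
$$|s_j|\ge cR^{1+\omega-q'\tau}\ge2AR$$
for large $R$. Then $\|u_{j+1}\|\ge AR$. At each step this event has conditional probability at least $cR^{-\eta\tau-\kappa}$. The stage therefore fails with probability at most $\exp(-cR^{(1-\eta)\tau-\kappa})$, which is below $1/R$ for large $R$. ∎

### C.1 Proof of Theorem 4.1

Choose $\alpha'\in(2q\nu,\alpha)$. Use problem (6)–(7) with $\chi=0$ and $\omega=\alpha'/(1-\alpha')$. Put $\kappa=2\nu(1+\omega)$. Then
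$$q\kappa<\alpha'(1+\omega)=\omega,\qquad\pi(u)^{n-1}\ge c\|u\|^{-\kappa}\quad\text{for }\|u\|\ge1.$$

All samples at a point $u$ are multiples of $e(u)$. In cases (a) and (b), the rules take values in the span of the samples, by Theorem 3.1. Thus all three methods have the form in Lemma C.2, and the projections are inactive. We verify (11) with $q'=q$ and $\eta=0$. Write $g=\|F(u_k)\|$ and $e=e(u_k)$, and assume that $\|u_k\|$ is large.

(a) Apply Lemma 3.2(a) with $t=g$. Each sample equals $ge$ with probability at least $1/2$, and equals $-e$ with probability $\pi(u_k)\le1/2$. The tuple given by the lemma has at least one entry $ge$. It therefore occurs with probability at least $\pi(u_k)^{n-1}/2$, and it gives $|s_k|\ge c\beta_kg$.

(b) Apply Lemma 3.2(b) to $\Psi_k$ with $z=ge$. The resulting tuple occurs with probability at least $\pi(u_k)^{n-1}/2$, and it gives $|s_k|\ge\beta_kg/n$.

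(c) With probability at least $\pi(u_k)^{n-1}/2$, the first $n-1$ samples vanish and the last one equals $F(y_k)$. Then $w_k=1$ and $|s_k|=\beta_k\|F(y_k)\|$.

Since $\|F(u)\|\ge a\|u\|^{1+\omega}$, inequality (11) holds in each case. Lemmas C.2 and A.4 show that the methods escape.

For the last assertion, fix any $u_0$. By Lemma 3.2(a), the continuous map $\Psi$ is unbounded on $(\mathbb Re(u_0))^n$. The Gaussian component of (7) gives positive probability to every nonempty open subset of this space. Hence $\|u_1\|$ exceeds any given number with positive probability. Apply Lemma A.4 from time $1$. ∎

### C.2 Proof of Theorem 5.1

The test problems are $\mu$-strongly monotone, so we may assume that the rule solves them. Use problem (6)–(7) with $\chi=1$ and $\omega=\alpha$. By Lemma C.1, it is $\mu$-strongly monotone and lies in $\mathcal P$. As before, $u_{k+1}$ lies on the line $u_k+\mathbb RF(u_k)$.

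For large $r=\|u_k\|$, the tangential component of $F(u_k)$ has length $ar^{1+\omega}$, and the radial component has length at most $2ar^{1+\omega}$. The line is therefore at distance at least $r/\sqrt5$ from the origin. In particular,
$$\|u_{k+1}\|\ge\|u_k\|/3.\tag{12}$$
Since $\theta=1$, the function $\pi$ is constant. By Lemma 3.2(a), a step of length at least $c\beta_kr^{1+\omega}$ has conditional probability at least a constant $c_1\in(0,1)$.

Choose $\zeta\in(0,1/2)$ and $\tau>0$ with $(1-\zeta)(1+\omega)-q\tau>1$. Start with a large norm $R$ at a time $k\le R^\tau$. Run for $N=\lfloor\zeta\log_3R\rfloor\le R^\tau$ steps, stopping when the norm reaches $AR$.

By (12), the norm stays at least $R^{1-\zeta}\ge\sqrt R$. A long step thus has length at least $cR^{(1-\zeta)(1+\omega)-q\tau}\ge2AR$, and it ends the stage successfully. The failure probability is at most $(1-c_1)^N$, which is below $R^{-\varepsilon}$ for some $\varepsilon>0$ and all large $R$. By Lemma A.4, the method escapes. ∎

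### C.3 Proof of Theorem 5.2(b)

Let $\delta=\sigma_1^2/(1+\sigma_1^2)$, so that $B^*=1/\ln(1/\delta)$. Use operator (6) with $\chi=0$ and $\omega=\alpha$. Let $\Phi(u,\xi)$ equal $0$ with probability $\delta$, and $F(u)/(1-\delta)$ otherwise. This oracle is unbiased with variance $\sigma_1^2\|F(u)\|^2$, so the problem lies in $\mathcal P$.

Every step is a multiple of $e(u_k)$. By Lemma 3.2(b), its length is at least $\beta_k\|F(u_k)\|/n_k$ with conditional probability at least $(1-\delta)\delta^{n_k-1}$.

Since $B\ln(1/\delta)<1$, this probability is at least $c(k+1)^{-\eta}$ for some $\eta\in(0,1)$. Also $\beta_k/n_k\ge c(k+1)^{-2}$. Thus (11) holds with $q'=2$ and $\kappa=0$, and Lemmas C.2 and A.4 apply. ∎

## D Convergence Analysis

### D.1 Proof of Lemma 4.2

Let $\mathcal G_k$ be generated by $\mathcal F_k$ and the first $n_k-1$ samples of iteration $k$. Both $w_k$ and $y_k$ are $\mathcal G_k$-measurable. Put $\gamma_k=\beta_kw_k$, and let $Y_k$ be the last sample.

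Fix $u^*\in U^*$. The projection is nonexpansive and $\|y_k-u_k\|\le\beta_k$, so
$$\begin{aligned}\|u_{k+1}-u^*\|^2&\le\|u_k-u^*\|^2-2\gamma_k\langle Y_k,y_k-u^*\rangle+2\beta_k\gamma_k\|Y_k\|+\gamma_k^2\|Y_k\|^2\\&\le\|u_k-u^*\|^2-2\gamma_k\langle Y_k,y_k-u^*\rangle+\beta_k^2+2\gamma_k^2\|Y_k\|^2.\end{aligned}$$
Assumption 2.4 and Lemma A.1 give $\mathbb E[\|Y_k\|^2\mid\mathcal G_k]\le CG_k^2$. By quasi sharpness,
$$\mathbb E[\|u_{k+1}-u^*\|^2\mid\mathcal G_k]\le\|u_k-u^*\|^2-2\mu\gamma_k\operatorname{dist}^p(y_k,U^*)+C\beta_k^2(1+w_k^2G_k^2).\tag{13}$$
Inequality (13) does not use (8).

By (8) and Lemma A.2, a.s. $\|u_k-u^*\|$ converges and $\sum_k\gamma_k\operatorname{dist}^p(y_k,U^*)<\infty$. Apply this to a countable dense subset of $U^*$. It follows that a.s. $\|u_k-u^*\|$ converges for all $u^*\in U^*$ simultaneously. By (9), $\sup_kG_k<\infty$ a.s.

Next, $w_k^{-2}\le1+\sum_{i<n_k}\|X_k^i\|^2$. Jensen's inequality gives
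$$\mathbb E[w_k\mid\mathcal F_k]\ge\big(\mathbb E[w_k^{-2}\mid\mathcal F_k]\big)^{-1/2}\ge\frac c{\sqrt{n_k}\,G_k}.$$
By Lemma A.3(b), $\sum_k\gamma_k=\infty$ a.s. Hence $\liminf_k\operatorname{dist}(y_k,U^*)=0$. Since $y_k-u_k\to0$, the bounded sequence $u_k$ has a cluster point $\bar u\in U^*$. The sequence $\|u_k-\bar u\|$ converges, so its limit is zero. ∎

### D.2 Proof of Theorem 4.3

Let $g=\|F(u)\|>0$ and $v=\sigma_0^2+\sigma_1^2g^{2\theta}$. Apply Cantelli's inequality to $\langle\Phi(u,\xi),F(u)/g\rangle$. For $\varepsilon\in(0,1)$, it gives
$$\mathbb P\big(\|\Phi(u,\xi)\|\le\varepsilon g\big)\le\frac v{v+(1-\varepsilon)^2g^2}.\tag{14}$$

Let $E_k=\{w_kG_k>4\}$. On this event, $\|F(u_k)\|>1$ and each of the first $n-1$ samples has norm at most $\|F(u_k)\|/2$. By (14) and independence,
$$\mathbb P(E_k\mid\mathcal F_k)\le C_1G_k^{-2\nu},\qquad\mathbb E[w_k^2G_k^2\mid\mathcal F_k]\le16+C_1G_k^{2-2\nu}\tag{15}$$
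for a constant $C_1$. Since $G_k\ge1$, these bounds remain valid if $\nu$ is decreased.

By (9) and Lemma 4.2, it suffices to prove that $u_k$ is bounded a.s. Fix $u^*\in U^*$.

**Case (a).** By (9),
$$G_k^{2-2\nu}\le G_k^{2-2\alpha}\le C(1+\|u_k-u^*\|^2).$$
Combining this with (13) and (15) gives
$$\mathbb E[\|u_{k+1}-u^*\|^2\mid\mathcal F_k]\le(1+C\beta_k^2)\|u_k-u^*\|^2+C\beta_k^2.$$
Lemma A.2 gives boundedness.

**Case (b).** Decrease $\nu$ to $\alpha/(2q)\in(0,1)$. For $1\le\rho\le R$, write $M=M(R)$ and define
$$t_k=\min\Big\{(\beta_k/\rho)^{2\nu},\ \beta_k^2M^{2-2\nu}/\rho^2\Big\}.$$
Since $\min\{1,x^2\}$ is at most both $x^{2\nu}$ and $x^2$,
$$G^{-2\nu}\min\{1,\beta_k^2G^2/\rho^2\}\le t_k\qquad\text{for }1\le G\le M.\tag{16}$$

*Step 1: a uniform bound on the sum.* We claim that
$$\sum_kt_k\le C(R/\rho)^{1/q},\tag{17}$$
with $C$ independent of $R$ and $\rho$. Let $K=(M/\rho)^{1/q}\ge1$. The terms with $k+1>K$ sum to at most
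$$CK^{1-2q}M^{2-2\nu}\rho^{-2}=C\big(M^{1-\alpha}/\rho\big)^{1/q}\le C(R/\rho)^{1/q}.$$
The remaining terms sum to at most $C\rho^{-\alpha/q}\sum_{1\le j\le K}j^{-\alpha}$. For $\alpha<1$, this is at most
$$C\rho^{-\alpha/q}K^{1-\alpha}=C\big(M^{1-\alpha}/\rho\big)^{1/q}\le C(R/\rho)^{1/q}.$$
For $\alpha=1$, it is at most $C\rho^{-1/q}(1+\ln K)\le C\rho^{-1/q}R$, and $R\le R^{1/q}$. This proves (17).

*Step 2: a modified chain.* Start from any $u\in U$ at any time $k_0$. Put $\rho=\varepsilon R$, where $\varepsilon\in(0,1)$ is fixed below and $R$ is then taken large. Since $t_k\le(\sup_j\beta_j/\rho)^{2\nu}$, we may assume that $\rho\ge1$ and $C_1t_k\le1/2$ for all $k$. Let $\mathcal B=\{z\in U:\|z-u^*\|<R\}$.

Define a new chain, with law $\mathbb Q$, by changing the transitions only when $u_k\in\mathcal B$ and $\beta_kG_k>\rho$. At such a state, draw the first $n-1$ samples conditionally on the complement of $E_k$. By (15) and (16), the excluded event has probability at most $C_1t_k$. The last sample is drawn as before, so (13) still holds.

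At a modified state we have $w_kG_k\le4$. At any other state in $\mathcal B$ we have $\beta_kG_k\le\rho$, and (15) and (16) give
$$\beta_k^2\,\mathbb E_{\mathbb Q}[w_k^2G_k^2\mid\mathcal F_k]\le16\beta_k^2+C_1\rho^2t_k.$$
Thus, inside $\mathcal B$, the conditional expected increase of $\|u_k-u^*\|^2$ under $\mathbb Q$ is at most $C\beta_k^2+C\rho^2t_k$. Stop the chain when it leaves $\mathcal B$. By Markov's inequality and (17),
$$\mathbb Q(\text{the chain leaves }\mathcal B)\le\frac{\|u-u^*\|^2+C\sum_k\beta_k^2}{R^2}+C\varepsilon^{2-1/q}.$$
Since $q>1/2$, we can fix $\varepsilon$, independently of $u$ and $k_0$, so that the last term is at most $1/4$. Then choose $R$ so that the first term is also at most $1/4$.

*Step 3: return to the original chain.* At each state of $\mathcal B$, the original transition kernel at time $k$ is at least $1-C_1t_k$ times the modified kernel. Multiply these inequalities over a finite horizon and let the horizon grow. Using $1-x\ge e^{-2x}$ on $[0,1/2]$ and (17), we obtain
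$$\mathbb P(\text{the chain never leaves }\mathcal B)\ge\frac12\prod_k(1-C_1t_k)\ge\frac12\exp\big(-C\varepsilon^{-1/q}\big)=:c_*>0.$$

The constant $c_*$ does not depend on $u$ or $k_0$. Hence $\mathbb P(\sup_j\|u_j\|<\infty\mid\mathcal F_k)\ge c_*$ for every $k$. By Lemma A.3(a), the indicator of this event is a.s. at least $c_*$. It therefore equals one a.s. ∎

### D.3 Proof of Theorem 5.2(a)

Let $\delta=\sigma_1^2/(1+\sigma_1^2)$. Since $B>B^*$, there is $\delta'\in(\delta,1)$ with $B\ln(1/\delta')>1$.

For $\theta=1$, the right side of (14) tends to $\delta$ as $g\to\infty$ and $\varepsilon\to0$. Choose $\varepsilon>0$ and $g_0\ge1$ so that it is at most $\delta'$ for all $g\ge g_0$. Put $C_2=\max\{1+g_0,2/\varepsilon\}$.

If $w_kG_k>C_2$, then $\|F(u_k)\|\ge g_0$ and each of the first $n_k-1$ samples has norm at most $\varepsilon\|F(u_k)\|$. Therefore
$$\mathbb P(w_kG_k>C_2)\le(\delta')^{n_k-1}.$$
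These probabilities are summable. By the Borel–Cantelli lemma, a.s. $w_kG_k\le C_2$ for all large $k$, which gives (8).

Finally, $\sum_k\beta_k/\sqrt{n_k}=\infty$, because $q\le1$ and $n_k=O(\ln k)$. Lemma 4.2 completes the proof. ∎
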